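# The Optimal Certified Volume of Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies regions whose volume shrinks factorially with the dimension. Smoothing after a linear projection moves this decay from the input dimension to the dimension $p$ of the data, which leaves open whether a nonlinear encoder or a better noise could remove it. We answer this by determining, up to constants in the exponent, the largest volume $V^*$ that any smoothing scheme can certify. For data spread over a curved $p$-dimensional patch of size $\ell$, noise level $\sigma$, and certified radius $r\le c\sigma$,

$$\log(1/V^*)=p\log(\ell/\sigma)+\Theta\big((r/\sigma)^2\,p\log p\big)\pm O(p)$$

at every confidence level below $5/6$. Factorial decay is therefore unavoidable at the radius of Gaussian smoothing, and it disappears exactly when the radius falls to order $\sigma/\sqrt{\log p}$. The threshold $5/6$ is sharp: above it, the middle term vanishes. Schemes that keep a Gaussian-size radius at all confidence levels suffer factorial decay at all confidence levels. None of the bounds depends on the input dimension.

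## 1 Introduction

Neural networks can be made to fail by small perturbations of their inputs. Randomized smoothing gives provable protection by averaging a classifier over noisy copies of the input (Lecuyer et al., 2019; Cohen et al., 2019). With Gaussian noise of standard deviation $\sigma$, it certifies a ball of radius proportional to $\sigma$. In dimension $d$ this ball has volume $(\Theta(\sigma)/\sqrt d)^d$, which is factorially small.

Pfrommer et al. (2023) attack this decay through the manifold hypothesis. They project onto $p$ principal components and smooth there. Their certified region is a cylinder, and the factorial term in their volume bound is $1/\Gamma(p/2+1)$ in place of $1/\Gamma(d/2+1)$. They propose richer forms of dimensionality reduction as the next step.

The underlying question is how much volume any such method could certify. A scheme that resolves the data to precision $\sigma$ must distinguish about $(\ell/\sigma)^p$ inputs, so exponential decay is inevitable. The factorial term has no comparable explanation. It comes from the volume formula for a ball, and the regions of a nonlinear or input-dependent scheme need not resemble balls. We show that this term is the price of the certified radius, and we determine that price.

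### 1.1 Contributions

We optimize over all smoothing schemes, with no continuity or parametric assumptions.

1. We prove an upper bound on certified volume that holds for every encoder and every input-dependent noise (Theorem 1).
2. We construct a scheme that matches it (Theorem 2). At radius of order $\sigma/\sqrt{\log p}$, its volumes decay only exponentially.
3. We find a phase transition at confidence $5/6$. Above it, a second scheme certifies at every input a convex region with radius of order $\sigma$ and only exponentially small volume (Theorem 3).

Theorem 4 combines these results into the law stated in the abstract.

### 1.2 Related works

**Smoothing after dimensionality reduction.** Awasthi et al. (2020) smooth after a low-rank projection, and Zeng et al. (2021) after an orthogonal encoder. Eiras et al. (2022) maximize the volume of certified ellipsoids. Niazi et al. (2026) align ellipsoids with a local estimate of the data manifold. Like Pfrommer et al. (2023), these works analyze particular schemes and do not bound what others could achieve.

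**Limits of smoothing.** Blum et al. (2020), Kumar et al. (2020) and Yang et al. (2020) bound the radii of certified norm balls. Yang et al. allow arbitrary input-dependent noise, and we use their notion of a scheme. A bound on the inscribed ball does not bound the volume of an anisotropic region. Súkeník et al. (2022) show that an input-dependent Gaussian variance must vary slowly in high dimension. We know of no earlier factorial bound on volume for general schemes.

**Sources of the techniques.** Our upper bound is guided by the theorem of Clarke and Barron (1990) that $n$ samples from a regular $p$-parameter family carry about $\frac p2\log n$ nats. We prove a lower bound of this kind at $n=p$ for irregular families. Proposition 3 is modeled on convex-analytic proofs of Kirszbraun's theorem (Reich and Simons, 2005). Our first scheme combines exponential clocks, as in the partitions of Miller et al. (2013), with a sparse softmax. Other sparse softmax maps appear in Martins and Astudillo (2016) and Epasto et al. (2020).

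### 1.3 Notation

Let $\mathcal C^n=[-1/2,1/2]^n$. Unmarked norms are Euclidean or $L_2$ norms, $B(x,r)$ is a closed ball, and $\delta_z$ is a point mass. We write $I(\cdot\,;\cdot)$ for mutual information and $\Phi$ for the standard normal distribution function.

For finite measures, $Pf=\int f\,dP$, the total mass is $|P|$, and $P\wedge Q$ is the largest measure below both $P$ and $Q$. The Hellinger distance is

$$\mathsf H(P,Q)=\big\|\sqrt{dP/d\mu}-\sqrt{dQ/d\mu}\big\|_{L_2(\mu)}$$

for any dominating $\mu$. It does not increase under push-forward. For probability measures, $\mathrm{TV}\le\mathsf H$, and $\mathsf H^2$ is subadditive over products.

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the parameters $a_1,a_2,\Lambda$ introduced below.

## 2 Classifier architectures

**General smoothing.** A *scheme* is a Markov kernel $K$ that assigns to each $x\in\mathcal C^d$ a distribution $K_x$ on $\mathbb R^d$. The smoothed classifier averages a soft base classifier over $K_x$. Following Cohen et al. (2019), a certificate uses only a lower bound $a\in(1/2,1)$ on the top smoothed score. We call $a$ the *confidence*.

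**Definition 1.** For probability measures, write $P\to_aQ$ if every measurable $f$ with values in $[0,1]$ and $Pf\le1-a$ satisfies $Qf<1/2$. The *certified region* at $x$ is

$$\Delta_a(x)=\{x'\in\mathcal C^d:K_x\to_aK_{x'}\}.$$

Here $f$ is the total score of the other classes, so $\Delta_a(x)$ is the largest region valid for all base classifiers. By the Neyman–Pearson lemma, membership is a Borel condition on $(x,x')$. Note that $\mathrm{TV}(P,Q)<a-1/2$ implies $P\to_aQ$.

The relation $\to_a$ is preserved by push-forward. Our upper bounds therefore also cover schemes that smooth in an arbitrary latent space, with the noise measured after any decoder.

**Data model.** The data point is $\iota(Y)$, where $Y$ is uniform on $\mathcal C^p$ and $\iota:\mathcal C^p\to\mathcal C^d$ satisfies

$$\ell\|y-y'\|\le\|\iota(y)-\iota(y')\|\le\Lambda\ell\|y-y'\|.$$

By Kirszbraun's theorem there is a $1/\ell$-Lipschitz map $\phi:\mathbb R^d\to\mathcal C^p$ with $\phi\circ\iota=\mathrm{id}$. The *flat model* is the case $d=p$, $\iota=\mathrm{id}$.

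We allow separate confidences $a_1,a_2\in(1/2,1)$ for the radius and the volume.

**Definition 2.** A scheme *achieves* $(\sigma,r,V)$ at $x$ if

$$\int\|z-x\|^2\,dK_x(z)\le\sigma^2p,\qquad B(x,r)\cap\mathcal C^d\subseteq\Delta_{a_1}(x),\qquad \operatorname{vol}\Delta_{a_2}(x)\ge V.$$

Let $V^*(\sigma,r)$ be the supremum of those $V$ for which some scheme achieves $(\sigma,r,V)$ on a Borel set of data probability at least $1/2$.

Thus $V^*$ is an optimal median volume. The budget $\sigma^2p$ is the one spent by projected smoothing on data in its subspace.

We define our two schemes in the flat model. Both have a scale parameter $s\in(0,1]$.

**Sparse block smoothing.** Fix $b\in\{1,\dots,p\}$ and split the coordinates into $m=\lceil p/b\rceil$ blocks of size at most $b$. On a block of size $k$, attach an independent standard exponential variable $E_z$ to each grid point $z\in(s\mathbb Z)^k\cap\mathcal C^k$. These variables are drawn once and are public. For $y\in\mathcal C^k$, set

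$$v_z=E_z^{-2}e^{-2\|y-z\|_1/s},\qquad \theta=\frac{\|v\|^2}{4\|v\|_1},\qquad \psi(y)=\frac{(v-\theta)_+}{\|(v-\theta)_+\|}.\tag{1}$$

The block outputs $z$ with probability $\psi_z(y)^2$, independently of the other blocks.

**Anchored Gaussian smoothing.** Let $D=s\sqrt p$. Take a maximal set $\mathcal N\subseteq\mathcal C^p$ that contains two opposite vertices and has pairwise distances at least $D$. Let $q(y)$ be a nearest point of $\mathcal N$, with ties broken in a fixed order. The signed depth in the Voronoi cell of $z\in\mathcal N$ is

$$\operatorname{dep}_z(y)=\min_{z'\in\mathcal N\setminus\{z\}}\frac{\|y-z'\|^2-\|y-z\|^2}{2\|z-z'\|}.$$

For parameters $w,\epsilon\in(0,1)$, define

$$K_y=(1-\omega(y))\,N(y,s^2I_p)+\omega(y)\,\delta_{q(y)},\qquad \omega(y)=\min\Big\{1,\ w+\frac{\operatorname{dep}_{q(y)}(y)}{\epsilon s}\Big\}.\tag{2}$$

## 3 Robustness certificates

Section 3.1 extracts regularity from an arbitrary scheme. Sections 3.2 and 3.3 bound the optimal volume from above and below, and Section 3.4 combines the bounds. The proofs are in Appendix A.

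### 3.1 The structure forced by a certificate

Certification forces two distributions to share a component.

**Proposition 1.** Let $P\to_aQ$ and $0<w<2(1-a)$. Put $\eta=\min\{\frac12,\,1-\frac{w}{2(1-a)}\}$. Then there is a measure $R$ of mass $w$ with $R\le P$ and $\eta R\le Q$.

If such components are heavy enough, they cannot be replaced abruptly.

**Proposition 2.** Let $P\to_aP'$, and let $R\le P$ and $R'\le P'$ both have mass $w\in(a-\frac12,\frac12]$. Then

$$\max\{|R'\wedge P|,\ |R\wedge P'|\}\ge\gamma:=\tfrac12\big(w-a+\tfrac12\big).$$

We apply Proposition 1 at confidence $a_2$ and Proposition 2 at confidence $a_1$. A common $w$ exists exactly when $a_1+2a_2<5/2$. For $a_1=a_2$, this is the threshold $5/6$.

The overlap $\gamma$ may be tiny, but it is enough to produce a Lipschitz family.

**Proposition 3.** Let $\mathcal G\subseteq\mathcal C^p$ be nonempty, $0<\rho\le s$ and $0<\kappa\le1/2$. For $y\in\mathcal G$, let $h_y\ge0$ lie in the unit ball of $L_2(\mathbb R^p,\mu)$ and satisfy $\int\|z-y\|^2h_y^2\,d\mu\le s^2p$. Suppose that every convex combination of the $h_y$ over a finite set of diameter at most $\rho$ has norm at least $\kappa$.

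Then there is a $2/\rho$-Lipschitz map $\Psi$ from $\mathbb R^p$ to the nonnegative part of that unit ball such that

$$\int\|z-y\|^2\Psi(y)^2\,d\mu\le9s^2p\quad(y\in\mathbb R^p),\qquad \langle\Psi(y),h_y\rangle\ge\kappa^2/4\quad(y\in\mathcal G).$$

### 3.2 Upper-bounding the certified region volume

If typical regions have volume $V$, then about $1/V$ reference inputs meet a constant fraction of them. The components shared with these references can reveal only $\log(1/V)+O(p)$ nats about the data point in $p$ samples. The next result shows that the samples must reveal a large amount.

**Proposition 4.** Let $Y$ have density $\prod_i2\cos^2(\pi y_i)$ on $\mathcal C^k$, and let $\Pr(Y\in\mathcal G)\ge1/8$. Let $(M_y)_{y\in\mathbb R^k}$ be measures on $\mathbb R^k$ of mass at most one with

$$\mathsf H(M_y,M_{y'})\le\|y-y'\|/\rho,\qquad \int\|z-y\|^2\,dM_y\le s^2k.$$

Let $(P_y)_{y\in\mathcal G}$ be a Markov kernel with $\alpha P_y\le M_y$, where $\alpha>0$. Given $Y\in\mathcal G$, let $\mathbf Z$ consist of $n\ge k$ independent samples from $P_Y$. Otherwise let $\mathbf Z$ be a symbol $*$.

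If $0<\rho\le s\le c$ and $G$ is an independent standard Gaussian vector, then

$$I(Y;\mathbf Z\mid Y+sG)\ge c\,(\rho/s)^2k\log k-Ck.$$

The constants depend only on $\alpha$.

No regularity is required of $P_y$ itself. The proof shows that the samples reveal order $(\rho/s)^2k$ nats at each dyadic scale between $Cs/\sqrt k$ and $s$.

**Theorem 1.** Let $0<\sigma\le c\ell$ and $r>0$. For all $a_1,a_2$, we have $V^*(\sigma,r)\le(C\sigma/\ell)^p$. If $a_1+2a_2<5/2$, then

$$V^*(\sigma,r)\le(C\sigma/\ell)^p\exp\big(-c\min\{1,r/\sigma\}^2\,p\log p\big).$$

The proof applies unchanged when volume is replaced by any probability measure on $\mathcal C^d$.

### 3.3 Lower-bounding the certified region volume

The map (1) is stable, yet on average it uses a bounded number of grid points, whatever the block size.

**Proposition 5.** For all positive values of the $E_z$,

$$\|\psi(y)-\psi(y')\|\le10\|y-y'\|_1/s.$$

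Let $\pi(y)$ be the probability vector on the grid proportional to $e^{-\|y-z\|_1/s}$. Then, over the draw of the exponentials,

$$\Pr(\psi_z(y)>0)\le24\,\pi_z(y).$$

A typical output distribution therefore has $O(p/b)$ continuous parameters, and only these need to be specified to high precision.

**Theorem 2.** In the flat model, sparse block smoothing satisfies

$$\mathrm{TV}(K_y,K_{y'})\le10\sqrt b\,\|y-y'\|/s\qquad\text{for all }y,y'.$$

For some draw of the exponentials, a set of inputs $y$ of measure at least $3/4$ satisfies

$$\int\|z-y\|^2\,dK_y\le Cs^2p,\qquad \operatorname{vol}\Delta_{a_2}(y)\ge(cs)^p\exp\big(-C(p/b)\log p\big).$$

At high confidence, a scheme can afford a small component that jumps between cells.

**Theorem 3.** Let $a_1+2a_2>5/2$. There are $w,\epsilon$, depending only on $a_1,a_2$, for which anchored Gaussian smoothing achieves $(s,\ \epsilon^2s,\ (s/4)^p)$ at every $y\in\mathcal C^p$. If $a_1=a_2=a$, then $\Delta_a(y)$ contains the convex set

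$$\mathcal C^p\cap\operatorname{conv}\big(B(y,\epsilon^2s)\cup B(q(y),s\sqrt p/4)\big).$$

Both schemes transfer to curved data in any input dimension.

**Proposition 6.** Suppose a scheme achieves $(s,\rho,V)$ in the flat model on a set of measure at least $3/4$, with $\rho\le1/16$. Then $V^*(\Lambda\ell s,\ell\rho)\ge V/8$ in every data model of dimension $p$.

### 3.4 Asymptotic behavior of the optimal volume

**Theorem 4 (radius–volume law).** Let $0<\sigma\le c\ell$ and $0<r\le c\sigma$, and put

$$\mathcal E=\log\frac1{V^*(\sigma,r)}-p\log\frac\ell\sigma.$$

1. If $a_1+2a_2<5/2$, then
$$c\,(r/\sigma)^2p\log p-Cp\ \le\ \mathcal E\ \le\ C\,(r/\sigma)^2p\log p+Cp.$$
2. If $a_1+2a_2>5/2$, then $|\mathcal E|\le Cp$.

In the first regime, $\mathcal E=O(p)$ holds if and only if $r=O(\sigma/\sqrt{\log p})$. For comparison, projected Gaussian smoothing of the data $\iota(y)=(y,0)$ has radius of order $\sigma$ and excess $\frac p2\log p+O(p)$. At such a radius, no scheme improves its factorial term by more than a constant factor in the exponent.

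The second regime is closed to schemes that also certify low-confidence predictions.

**Corollary 1.** Let $\sigma\le c\ell$. Suppose that, at every data point, a scheme has noise at most $\sigma^2p$ and certifies the open ball of radius $\tau\Phi^{-1}(a)$ at every confidence $a$. Then at each confidence $a_2<1$, its median certified volume is at most

$$(C\sigma/\ell)^p\,p^{-c\min\{1,\tau/\sigma\}^2p},$$

with constants depending only on $a_2$ and $\Lambda$.

By Cohen et al. (2019), the radius hypothesis holds for every $1$-Lipschitz encoder followed by Gaussian noise of standard deviation $\tau$ and an arbitrary decoder or denoiser.

### 3.5 Runtime and limitations

Sparse block smoothing takes $O(p(2/s)^b)$ arithmetic operations. For fixed $s$ and $b=\lceil\log p\rceil$, this is polynomial in $p$. The Hellinger distance between two of its output distributions has a product formula, so a given perturbation can be checked at the same cost. We make no efficiency claim for Theorem 3 or Proposition 6.

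The regions in Theorem 2 need not be convex. Those in Proposition 6 may be disconnected, although for $\iota(y)=(y,0)$ one can simply use cylinders. The extra volume in Theorem 3 lies around $q(y)$, which is typically far from $y$. Certified volume should therefore be reported together with the radius and the confidence.

The upper bound uses the assumption that the data are spread over the patch, and it concerns certificates based on the top score alone. We measure the cost of smoothing by squared error and have run no experiments on classification accuracy. The constants are not optimized.

## 4 Conclusion

Certified volume has two costs: $p\log(\ell/\sigma)$ for resolving the data, and order $(r/\sigma)^2p\log p$ for certifying a radius. The second cost applies to every encoder and every noise below confidence $5/6$, and it can be avoided above that level. The exact constant in front of $p\log p$ and the boundary case $a_1+2a_2=5/2$ remain open.

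## A Supplementary material for Section 3

### A.1 Proof of Proposition 1

Let $E=\{dQ\ge\eta\,dP\}$, comparing densities with respect to $P+Q$. Then $Q(E)\ge1-\eta$. The function $f=\mathbf 1_E/(2(1-\eta))$ takes values in $[0,1]$ and has $Qf\ge1/2$. Hence $Pf>1-a$, which gives $P(E)>2(1-a)(1-\eta)\ge w$. Take $R=wP|_E/P(E)$. ∎

### A.2 Proof of Proposition 2

Suppose both overlaps are below $\gamma$. Let $E=\{dR'>dP\}$ and $E'=\{dR>dP'\}$. These sets are disjoint, because $dP'>dP$ on the first and $dP>dP'$ on the second.

Since $|R'\wedge P|=P(E)+R'(E^c)$, we have $P(E)<\gamma$ and $P'(E)>w-\gamma$. Likewise $P'(E')<\gamma$ and $P(E')>w-\gamma$.

Put $\theta=(1-a-\gamma)/(1-w)$, which lies in $[0,1]$ because $w\le1/2$. The function $f=\theta+(1-\theta)\mathbf 1_E-\theta\mathbf 1_{E'}$ takes values in $[0,1]$ and satisfies

$$Pf\le\theta(1-w)+\gamma=1-a,\qquad P'f\ge w+\theta(1-w)-\gamma=\tfrac12.$$

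This contradicts $P\to_aP'$. ∎

### A.3 Proof of Proposition 3

Let $\mathcal K\subset L_2(\mu)\times\mathbb R^p\times\mathbb R$ be the closed convex hull of the points $\xi_u=(h_u,u,\|u\|^2)$, $u\in\mathcal G$. For $\xi=(h,m,t)$ and $y\in\mathbb R^p$, put

$$e_y(\xi)=\big(t-2\langle m,y\rangle+\|y\|^2\big)/\rho^2.$$

For a finite convex combination $\xi=\sum\lambda_u\xi_u$, this equals $\sum\lambda_u\|u-y\|^2/\rho^2$. We claim that on $\mathcal K$,

$$2\|h\|^2+e_y(\xi)\ge\kappa^2/2,\qquad \Big(\int\|z-y\|^2h^2\,d\mu\Big)^{1/2}\le s\sqrt p+\rho\sqrt{e_y(\xi)}.\tag{3}$$

By continuity and Fatou's lemma, it suffices to check finite combinations. The second bound follows from Minkowski's inequality. The first is clear if $e_y\ge1/8$. Otherwise, at least half the weight lies in $B(y,\rho/2)$, and nonnegativity of the $h_u$ gives $\|h\|\ge\kappa/2$.

Let $\xi(y)=(h(y),m(y),t(y))$ minimize over $\mathcal K$ the function

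$$F_y(\xi)=\|h\|^2+\|m-y\|^2/\rho^2+e_y(\xi).$$

A minimizer exists because $F_y$ is continuous and convex and $\mathcal K$ is weakly compact. Optimality gives, for all $\xi\in\mathcal K$,

$$F_y(\xi)\ge F_y(\xi(y))+\|h-h(y)\|^2+\|m-m(y)\|^2/\rho^2.$$

Apply this with $\xi=\xi(y')$, exchange $y$ and $y'$, and add. With $\bar m=m(y)-m(y')$, the result is

$$2\rho^2\|h(y)-h(y')\|^2+2\|\bar m\|^2\le4\langle\bar m,y-y'\rangle\le2\|\bar m\|^2+2\|y-y'\|^2.$$

Thus $y\mapsto h(y)$ is $1/\rho$-Lipschitz.

For $y\in\mathcal G$, the derivative of $F_y$ at $\xi(y)$ toward $\xi_y$ is nonnegative. Since $e_y(\xi_y)=0$, this gives

$$2\langle h(y),h_y\rangle\ge2\|h(y)\|^2+e_y(\xi(y))\ge\kappa^2/2.$$

Finally, set $\Psi(y)=(1-\operatorname{dist}(y,\mathcal G)/\rho)_+\,h(y)$, which is $2/\rho$-Lipschitz. If $\Psi(y)\ne0$, some $u\in\mathcal G$ lies within $\rho$ of $y$, so $e_y(\xi(y))\le F_y(\xi_u)\le3$. The second bound in (3) then gives the moment estimate. ∎

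### A.4 Proof of Proposition 4

We use four standard results.

- **I-MMSE** (Guo et al., 2005). For bounded $Y$,
$$I(Y;Y+tG)=\int_t^\infty\mathbb E\|Y-\mathbb E[Y\mid Y+uG]\|^2\,u^{-3}\,du.$$
- **Contraction of Gaussian measure** (Caffarelli, 2000). A probability density proportional to $e^{-\|y-w\|^2/(2t^2)}$ times a log-concave function is the image of $N(0,I_k)$ under a $t$-Lipschitz map. In particular, its covariance is at most $t^2I_k$.
- **Maurey–Pisier inequality** (Pisier, 1986). For finitely many Lipschitz functions $\varphi_u$ and independent standard Gaussian vectors $G_1,G_2$,
$$\mathbb E\max_u\big(\varphi_u(G_1)-\varphi_u(G_2)\big)\le\tfrac\pi2\,\mathbb E\max_u\langle\nabla\varphi_u(G_1),G_2\rangle.$$
- **Sudakov–Fernique inequality.** If the $L_2$ increments of one centered Gaussian process are dominated by those of another, then so is its expected supremum.

Put $W_t=Y+tG$ and $v_t=\mathbb E[Y\mid W_t,\mathbf Z]-\mathbb E[Y\mid W_t]$. Applying I-MMSE with and without conditioning on $\mathbf Z$ gives

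$$I(\mathbf Z;W_t)=I(Y;W_t)-I(Y;W_t\mid\mathbf Z)=\int_t^\infty\mathbb E\|v_u\|^2u^{-3}\,du.$$

By data processing, $I(\mathbf Z;Y)\ge I(\mathbf Z;W_t)$ for every $t$. Hence

$$I(Y;\mathbf Z\mid W_s)=I(\mathbf Z;Y)-I(\mathbf Z;W_s)\ge\int_0^s\mathbb E\|v_t\|^2t^{-3}\,dt.$$

It therefore suffices to prove, for a large constant $D_0=D_0(\alpha)\ge1$, that

$$\mathbb E\|v_t\|^2\ge c\,t^2k(\rho/s)^2\qquad\text{whenever }D_0s/\sqrt k\le t\le s.\tag{4}$$

If this range is empty, the proposition is trivial for large $C$.

Fix such a $t$ and drop the subscripts. Write $\mathbf 1_{\mathcal G}$ for the indicator of $Y\in\mathcal G$. Put $A=t^2k$ and

$$f_u(z)=\min\{1,\ \langle z-W,u\rangle_+/A\}.$$

We will repeatedly use

$$\mathbb E\int\|z-W\|^2\,dM_Y\le4s^2k,\qquad \mathbb E\,\mathbf 1_{\mathcal G}\|Z_i-W\|^2\le4s^2k/\alpha.\tag{5}$$

**Step 1: the samples are displaced along $v$.** On $\{Y\in\mathcal G\}$,

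$$\langle Z_i-W,Y-W\rangle=t^2\|G\|^2-t\langle Z_i-Y,G\rangle.$$

Since $G$ is independent of $(Y,\mathbf Z)$,

$$\mathbb E\,\mathbf 1_{\mathcal G}\big|\langle Z_i-W,Y-W\rangle-A\big|\le t^2\sqrt{2k}+ts\sqrt{k/\alpha}.$$

The variables $\mathbf 1_{\mathcal G}$, $Z_i$ and $W$ are functions of $(W,\mathbf Z)$. By Jensen's inequality, the bound persists when $Y$ in the inner product is replaced by $\mathbb E[Y\mid W,\mathbf Z]$.

Next, $\mathbb E[Y\mid W]-W$ is $t^2$ times the score of $W$. The Fisher information of $W$ is at most that of $Y$, which is $4\pi^2k$. Thus $\mathbb E\|\mathbb E[Y\mid W]-W\|^2\le4\pi^2t^4k$. Cauchy–Schwarz and (5) now give

$$\mathbb E\,\mathbf 1_{\mathcal G}\big|\langle Z_i-W,v\rangle/A-1\big|\le C\big(s/(t\sqrt k)+s\big)\le1/32,$$

provided $D_0$ is large and $s$ is small.

Let $\hat P$ be the empirical measure of the samples, and let $U^2=32\,\mathbb E\|v\|^2$. Then $\Pr(\|v\|>U)\le1/32$. Since $\min\{1,x_+\}\ge1-|x-1|$,

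$$\mathbb E\big[\mathbf 1_{\mathcal G}\mathbf 1_{\|v\|\le U}\,\hat Pf_v\big]\ge\tfrac18-\tfrac1{32}-\tfrac1{32}=\tfrac1{16}.\tag{6}$$

**Step 2: a short vector cannot detect this displacement.** Given $W$, draw $Y'$ from the conditional law of $Y$, independently of $(Y,\mathbf Z)$. Since $\alpha P_Y\le M_Y$, the integrand in (6) is at most $T_1+(T_2+T_3)/\alpha$, where

$$T_1=\mathbf 1_{\mathcal G}\sup_{\|u\|\le U}(\hat P-P_Y)f_u,\qquad T_2=\sup_{\|u\|\le U}(M_Y-M_{Y'})f_u,\qquad T_3=M_{Y'}f_v.$$

All three are nonnegative, because $f_0=0$.

For $T_1$, condition on $(Y,W)$. Symmetrization and Rademacher contraction (Ledoux and Talagrand, 1991), followed by (5), give

$$\mathbb ET_1\le\frac{2U}{A\sqrt n}\cdot2s\sqrt{k/\alpha}\le\frac{CUs}A.$$

For $T_2$, condition on $W$. The conditional law of $Y$ is the image of $N(0,I_k)$ under a $t$-Lipschitz map $\zeta$. Put $\varphi_u(g)=M_{\zeta(g)}f_u$. For bounded $f$, Cauchy–Schwarz gives

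$$|M_yf-M_{y'}f|\le\big(\sqrt{M_yf^2}+\sqrt{M_{y'}f^2}\big)\,\mathsf H(M_y,M_{y'}).$$

So each $\varphi_u$ is Lipschitz. Taking $f=f_u-f_{u'}$ shows that, for almost every $g$,

$$\|\nabla\varphi_u(g)-\nabla\varphi_{u'}(g)\|\le\frac{2t}{\rho A}\|\Sigma_g^{1/2}(u-u')\|,\qquad \Sigma_g=\int(z-W)(z-W)^{\mathsf T}dM_{\zeta(g)}(z).$$

For any finite set of vectors $u$ of norm at most $U$, Sudakov–Fernique yields

$$\mathbb E\max_u\langle\nabla\varphi_u(g),G_2\rangle\le\frac{2tU}{\rho A}\sqrt{\operatorname{tr}\Sigma_g}.$$

Apply Maurey–Pisier, let the finite sets increase to a dense set, and average over $W$ using (5). This gives

$$\mathbb ET_2\le2\pi\,Uts\sqrt k/(\rho A).$$

For $T_3$, note that $\mathbb E[vv^{\mathsf T}\mid W]\preceq\operatorname{Cov}(Y\mid W)\preceq t^2I_k$. Since $v$ and $Y'$ are independent given $W$,

$$\mathbb ET_3\le\frac tA\,\mathbb E\int\|z-W\|\,dM_{Y'}\le\frac{2s}{t\sqrt k}\le\frac2{D_0}.$$

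Take $D_0\ge64/\alpha$. Since $t\sqrt k\ge\rho$, the bound on $\mathbb ET_1$ is at most a constant times the bound on $\mathbb ET_2$. Hence (6) implies

$$\frac1{32}\le\frac{CUs}{\rho\,t\sqrt k},$$

which is (4). ∎

### A.5 Proof of Theorem 1

Suppose $K$ achieves $(\sigma,r,V)$ with $V>0$ at $\iota(y)$ for all $y$ in a set $\mathcal G_0$ of measure at least $1/2$. We may assume $r\le\sigma$. Put $s=\sigma/\ell$ and $\rho=r/(\Lambda\ell)\le s$.

Let $L_y$ be the push-forward of $K_{\iota(y)}$ by $\phi$. For $y,y'\in\mathcal G_0$,

$$\int\|z-y\|^2\,dL_y\le s^2p,\qquad \|y-y'\|\le\rho\ \Longrightarrow\ L_y\to_{a_1}L_{y'}.$$

**Step 1: reference inputs.** Draw $N=\lceil1/V\rceil\le2/V$ independent uniform points $x_j\in\mathcal C^d$. For each $y\in\mathcal G_0$, the region $\Delta_{a_2}(\iota(y))$ contains one of them with probability at least $1-1/e$. Fix a draw for which this happens on a Borel set $\mathcal G\subseteq\mathcal G_0$ of measure $g\ge1/4$.

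Let $j(y)$ be the first index that works, and let $Q_j$ be the push-forward of $K_{x_j}$ by $\phi$. Then $L_y\to_{a_2}Q_{j(y)}$ for $y\in\mathcal G$.

**Step 2: regularization.** Assume $a_1+2a_2<5/2$, and choose $w\le1/2$ with $a_1-1/2<w<2(1-a_2)$. For $y\in\mathcal G$, Proposition 1 gives $R_y\le L_y$ of mass $w$ with $\eta R_y\le Q_{j(y)}$.

Let $\mu=\sum_jQ_j$ and $h_y=\sqrt{dR_y/d\mu}$. Let $l_y$ be the square root of the density of the $\mu$-absolutely continuous part of $L_y$. By Proposition 2, for $y,y'\in\mathcal G$ with $\|y-y'\|\le\rho$,

$$\langle h_y,l_{y'}\rangle+\langle h_{y'},l_y\rangle\ge|R_y\wedge L_{y'}|+|R_{y'}\wedge L_y|\ge\gamma.$$

For convex weights $\lambda$ on a finite set of diameter at most $\rho$, it follows that $\langle\sum\lambda_yh_y,\sum\lambda_yl_y\rangle\ge\gamma/2$. Since $\|l_y\|\le1$, we get $\|\sum\lambda_yh_y\|\ge\gamma/2$.

Apply Proposition 3 with $\kappa=\gamma/2$, and put $M_y=\Psi(y)^2\mu$. For $y\in\mathcal G$, Cauchy–Schwarz gives

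$$2\,|M_y\wedge Q_{j(y)}|\ge\big\langle\Psi(y),\sqrt{dQ_{j(y)}/d\mu}\big\rangle^2\ge\eta\kappa^4/16=:2\alpha.$$

Let $P_y$ be $M_y\wedge Q_{j(y)}$ normalized to mass one. It is a Markov kernel because $\Psi$ is continuous, and

$$\alpha P_y\le M_y,\qquad \alpha P_y\le Q_{j(y)}.\tag{7}$$

**Step 3: counting information.** Let $Y$ be uniform on $\mathcal C^p$. Let $\mathbf Z$ be $p$ independent samples from $P_Y$ if $Y\in\mathcal G$, and $*$ otherwise.

Mutual information is at most the average relative entropy to any fixed distribution. Using $\frac12\delta_*+\frac1{2N}\sum_jQ_j^{\otimes p}$ and (7), we obtain

$$I(Y;\mathbf Z)\le\log2+g\big(\log N+p\log(1/\alpha)\big).\tag{8}$$

Put $W=Y+6sG$. Given $Y$, place each index $i$ in a set $S$ with probability $\cos^2(\pi Y_i)$, using fresh independent randomness. Let $\Theta=(S,Y_{S^c})$. Since $(W,\Theta)$ and $\mathbf Z$ are independent given $Y$,

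$$I(Y;\mathbf Z)\ge I(W;\mathbf Z)+I(Y;\mathbf Z\mid W,\Theta).\tag{9}$$

Given $Y\in\mathcal G$, the density of $W$ is at most $4$, and $\|W-Z_1\|^2$ has mean at most $Cs^2p$. The event $Y\in\mathcal G$ is determined by $\mathbf Z$. Since Gaussians maximize entropy for a given second moment,

$$I(W;\mathbf Z)\ge g\,I(W;Z_1\mid Y\in\mathcal G)\ge g\big(p\log(1/s)-Cp\big).\tag{10}$$

For the last term of (9), observe that $k=|S|$ is binomial with parameters $(p,1/2)$. Given $\Theta$, the vector $Y_S$ has density $\prod_{i\in S}2\cos^2(\pi y_i)$. Also $\Pr(Y\in\mathcal G\mid\Theta)\ge1/8$ with probability at least $1/8$, and $\Pr(k<p/4)\le e^{-p/8}\le1/16$ when $p\ge24$.

So for $p\ge24$, with probability at least $1/16$ over $\Theta$, Proposition 4 applies to $Y_S$ and the projections of $M_y$ and $P_y$ onto the coordinates in $S$. Its parameters are $\rho/2$ and $6s$, because $9s^2p\le36s^2k$. Given $\Theta$, the vector $W_{S^c}$ is independent noise. Therefore

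$$I(Y;\mathbf Z\mid W,\Theta)\ge c(\rho/s)^2p\log p-Cp.\tag{11}$$

For $p<24$, (11) holds after enlarging $C$. Combining (8)–(11) and dividing by $g\in[1/4,1]$ gives

$$\log N\ge p\log(1/s)+c(\rho/s)^2p\log p-Cp,$$

which is the second claim.

For the first claim, skip Step 2 and take $M_y=L_y$. Proposition 1 with $w=1-a_2$ bounds $|L_y\wedge Q_{j(y)}|$ below by a constant $\alpha$, so (7) holds. Then (8), (10) and $I(Y;\mathbf Z)\ge I(W;\mathbf Z)$ suffice. ∎

### A.6 Proof of Proposition 5

Let $u=(v-\theta)_+$, and let $n$ be the size of its support. Then

$$n\theta^2\le\|v-u\|^2=\sum_z\min\{v_z,\theta\}^2\le\theta\|v\|_1=\|v\|^2/4.$$

In particular $\|u\|\ge\|v\|/2$, so $\psi$ is well defined.

Move from $y$ to $y'$ along a segment in unit time, and put $\lambda=2\|y-y'\|_1/s$. Almost everywhere, $|\dot v_z|\le\lambda v_z$ and hence $|\dot\theta|\le3\lambda\theta$. Thus

$$\|\dot u\|\le\lambda\|v\|+3\lambda\theta\sqrt n\le\tfrac52\lambda\|v\|,\qquad \|\dot\psi\|\le\|\dot u\|/\|u\|\le5\lambda.$$

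This proves the first claim.

For the second, $\psi$ is unchanged when $v$ is rescaled. We may therefore write $v_z=T_z^{-2}$, where the $T_z$ are independent exponentials with rates $\pi_z$. Their minimum $T$ is a standard exponential. The minimizing index $z^*$ has law $\pi$ and is independent of $T$. Given $(T,z^*)$, the differences $T_z-T$ for $z\ne z^*$ are independent exponentials with rates $\pi_z$.

Put $R_z=(T/T_z)^2\le1$ and $S=\sum_zR_z$. For $z\ne z^*$,

$$\mathbb E[R_z\mid T,z^*]\le\pi_z\int_0^\infty\frac{T^2}{(T+x)^2}\,dx=\pi_zT.$$

If $\psi_z>0$, then $v_z>\theta\ge v_{z^*}^2/(4\|v\|_1)$, that is, $4SR_z>1$.

The event $z=z^*$ contributes at most $\pi_z\mathbb E(1+T)=2\pi_z$ to $\mathbb E[SR_z]$. On its complement, $S\le2+\sum_{z'\ne z,z^*}R_{z'}$, so conditional independence bounds the contribution by $\pi_z\mathbb E[T(2+T)]=4\pi_z$. Markov's inequality gives the claim. ∎

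### A.7 Proof of Theorem 2

The Hellinger distance on one block is $\|\psi(y)-\psi(y')\|$. The total variation bound follows from Proposition 5, the inequality $\|\cdot\|_1\le\sqrt b\|\cdot\|$ on each block, and subadditivity of $\mathsf H^2$.

The distribution $\pi(y)$ is a product over coordinates. In each coordinate its normalizing sum is at least $1/e$, so

$$\sum_z\pi_z(y)|z_i-y_i|^2\le Cs^2.\tag{12}$$

Since $\psi_z^2\le\mathbf 1_{\psi_z>0}$, Proposition 5 and (12) show that the noise at each $y$ has expectation at most $Cs^2p$ over the exponentials.

To bound the volume, put $\varepsilon=(a_2-1/2)/(3\sqrt m)$. On a block of size $k$, give $y$ a label with three parts:

- the grid point $y^\circ$ obtained by rounding toward zero, which has at most $(2/s)^k$ possible values;
- the support $\mathcal A$ of $\psi(y)$;
- a nearest point to $\psi(y)$ in a fixed $\varepsilon$-net of the unit sphere of $\mathbb R^{\mathcal A}$, of size at most $(3/\varepsilon)^{|\mathcal A|}$.

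Assign this label the weight

$$e^{-1}(s/2)^k\prod_{z\in\mathcal A}\frac\varepsilon3\,3^{-k}e^{-\|z-y^\circ\|_1/s}.$$

The weights of all labels sum to at most one. Indeed, $\sum_{j\in\mathbb Z}e^{-|j|}<3$ implies $\prod_z\big(1+3^{-k}e^{-\|z-y^\circ\|_1/s}\big)\le e$.

For $y\in\mathcal C^p$, write the product of its block weights as $\nu(y)=(s/2)^pe^{-\Xi(y)}$, where $\Xi\ge0$. On a block, $\|z-y^\circ\|_1\le\|z-y\|_1+ks$. Proposition 5 and (12) therefore give

$$\mathbb E\,\Xi(y)\le\sum_{\text{blocks}}\big(1+24\log(3/\varepsilon)+Ck\big)\le Cp+C(p/b)\log p.$$

Let $\operatorname{cell}(y)$ be the set of inputs that have the same labels as $y$ in all blocks. For $y'\in\operatorname{cell}(y)$, we have $\mathsf H(K_y,K_{y'})\le2\varepsilon\sqrt m<a_2-1/2$. Hence $\operatorname{cell}(y)\subseteq\Delta_{a_2}(y)$.

Because the weights sum to at most one, the inputs with $\operatorname{vol}\operatorname{cell}(y)<\nu(y)/12$ have measure at most $1/12$. By Markov's inequality, the noise and $\Xi$ each exceed twelve times their bounds with probability at most $1/12$, jointly over the exponentials and a uniform input. Some draw of the exponentials thus has an exceptional set of measure at most $1/4$. ∎

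### A.8 Proof of Theorem 3

Choose $w$ with $2(1-a_2)<w<a_1-1/2$. Then choose $\epsilon\in(0,1/4]$ with

$$w+12\epsilon<a_1-\tfrac12,\qquad (1-a_2)/w+12\epsilon<\tfrac12.$$

Put $\rho=\epsilon^2s$, fix $y$, and let $z=q(y)$. Maximality of $\mathcal N$ gives $\|y-z\|\le D$, so the noise is at most $s^2p$.

The function $\operatorname{dep}_z$ is concave and $1$-Lipschitz, and $\operatorname{dep}_z(z)\ge D/2$. It is nonnegative where $q=z$ and nonpositive elsewhere. We also use $\mathrm{TV}(N(y,s^2I_p),N(y',s^2I_p))\le\|y-y'\|/s$.

**Nearby points.** Let $\|y'-y\|\le6\rho$. If $q(y')=z$, then $|\omega(y)-\omega(y')|\le6\epsilon$. Otherwise both points have depth at most $6\rho$ in their own cells, so both weights are at most $w+6\epsilon$. In either case $\mathrm{TV}(K_y,K_{y'})\le w+12\epsilon$, and $y'\in\Delta_{a_1}(y)$.

**Deep points.** If $\operatorname{dep}_z(y')\ge\epsilon s$, then $K_{y'}=\delta_z$. Since $K_yf\le1-a_2$ forces $f(z)\le(1-a_2)/w<1/2$, we get $y'\in\Delta_{a_2}(y)$. This covers $B(z,D/4)\cap\mathcal C^p$, which contains a cube of side $s/4$ with a vertex at $z$.

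**The convex hull.** Let $a_1=a_2=a$. Write $y'=(1-\lambda)y_0+\lambda y_1\in\mathcal C^p$, with $y_0\in B(y,\rho)$ and $y_1\in B(z,D/4)$. Concavity gives

$$\operatorname{dep}_z(y')\ge(1-\lambda)(\operatorname{dep}_z(y)-\rho)+\lambda D/4,\tag{13}$$

and hence

$$\|y'-y\|\le\rho+5\lambda D/4\le6\rho+5\operatorname{dep}_z(y').$$

The cases $\operatorname{dep}_z(y')\le0$ and $\operatorname{dep}_z(y')\ge\epsilon s$ are therefore covered above.

In the remaining case, $q(y')=z$ and $\|y'-y\|\le11\epsilon s$. Since $\operatorname{dep}_z(y')<D/4$, inequality (13) forces $\operatorname{dep}_z(y')\ge\operatorname{dep}_z(y)-\rho$. Thus $\omega(y')\ge\omega(y)-\epsilon$, and $K_{y'}$ is within total variation $12\epsilon$ of a convex combination of $K_y$ and $\delta_z$. So $K_yf\le1-a$ implies $K_{y'}f\le(1-a)/w+12\epsilon<1/2$. ∎

### A.9 Proof of Proposition 6

Let $L$ be the given scheme. Projecting its output onto $\mathcal C^p$ preserves its guarantees, so assume the output lies there.

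Cut $\mathcal C^p$ into eight equal slabs along the first coordinate. For some slab $\mathcal S$, the set $\mathcal R=\mathcal C^d\cap\phi^{-1}(\mathcal S)$ has volume at least $1/8$. The uniform distribution on $\mathcal R$ has no atoms, so some Borel map sends it to the uniform distribution on $\mathcal C^p$. Let $\tilde\phi$ equal this map on $\mathcal R$ and $\phi$ elsewhere. Define $K_x$ as the push-forward of $L_{\tilde\phi(x)}$ by $\iota$.

Consider the points $y$ at which $L$ achieves $(s,\rho,V)$ and whose distance from $\mathcal S$ exceeds $\rho$. They have measure at least $3/4-1/8-2\rho\ge1/2$.

For such $y$, every $x'\in B(\iota(y),\ell\rho)\cap\mathcal C^d$ satisfies $\|\phi(x')-y\|\le\rho$. So $x'$ lies outside $\mathcal R$ and is certified at confidence $a_1$. The noise at $\iota(y)$ is at most $(\Lambda\ell s)^2p$. Finally, $\tilde\phi$ maps at least a fraction $V$ of $\mathcal R$ into the region that $L$ certifies at $y$ with confidence $a_2$. ∎

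### A.10 Proofs of Theorem 4 and Corollary 1

Theorem 1 gives both lower bounds on $\mathcal E$.

For the upper bound in part 1, apply Theorem 2 with

$$s=c_1\sigma/\ell,\qquad b=\min\{p,\ \lfloor c_2(\sigma/r)^2\rfloor\}.$$

Choose $c_1$ so that the noise level is at most $\sigma/(\Lambda\ell)$. Then choose $c_2$ so that $10\sqrt b\,(r/\ell)/s<a_1-1/2$. The assumption $r\le c\sigma$ ensures $b\ge1$, and

$$(p/b)\log p\le C(r/\sigma)^2p\log p+\log p.$$

Proposition 6 with $\rho=r/\ell$ completes part 1. For part 2, apply Theorem 3 with $s=\sigma/(\Lambda\ell)$, followed by Proposition 6.

For Corollary 1, take $a_1=3/2-a_2\in(1/2,1)$, so that $a_1+2a_2<5/2$. Apply Theorem 1 with $r=\tau\Phi^{-1}(a_1)/2$. ∎
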